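\documentclass[a4paper, 11pt]{article}

\usepackage{amsmath, amsthm, amssymb}

\theoremstyle{definition}
  \newtheorem{defn}{Definition}[section]
  \newtheorem{example}{Example}
  \newtheorem{remark}{Remark}

\theoremstyle{plain}
  \newtheorem{theo}[defn]{Theorem}
  \newtheorem{lemma}[defn]{Lemma}
  \newtheorem{cor}[defn]{Corollary}

\DeclareMathOperator{\era}{era}
\DeclareMathOperator{\jump}{jump}
\DeclareMathOperator{\GL}{GL}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Gray maps from submodule lattices over $\Z_4$\\ to subspace lattices need polynomial distortion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In \cite{ks}, Kendziorra and Schmidt proposed the submodule lattice $L(\Z_{p^s}^N)$, with the metric
$d(U,V)=h(U+V)-h(U\cap V)$, as an alphabet for network coding. In this paper we show that for $s\geq 2$ this alphabet
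cannot be imitated by subspaces. For fixed $p$ and $s\geq2$, every injective map from $L(\Z_{p^s}^N)$ to the subspace
lattice of a vector space, of any finite dimension and over any field, has distortion
$\Omega(N^{1/3}(\log N)^{-2/3})$. We construct a map with distortion $O(N^{1/2})$. More generally, for fixed $m\geq2$
the lower bound holds for maps from $L(\Z_m^N)$ to the submodule lattice of any module of finite length without an
element of additive order $m$. It follows that, for a finite ring $R$, the lattices $L(R^N)$ embed in subspace
lattices with bounded distortion if and only if the characteristic of $R$ is a prime. For fixed $p$, maps from
$L(\F_p^N)$ to subspace lattices in another characteristic have distortion $\Omega(N^{1/2}/\log N)$.
\end{abstract}

\begin{flushleft}
\begin{small}2020 \textit{Mathematics Subject Classification:} 06C05, 51F30, 94B60, 20K27.\end{small}
\end{flushleft}

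\section{Introduction}

In random network coding a message is a subspace of a vector space, and the damage done by the network is measured
by the subspace metric \cite{kk}. Kendziorra and Schmidt \cite{ks} observed that this model works in every finite
modular lattice. Guided by the success of codes over $\Z_4$, they singled out the lattices $L(\Z_{p^s}^N)$ of
subgroups of $\Z_{p^s}^N$, and they asked for a study of modular lattices as metric spaces. Modules are also the
natural messages in physical-layer network coding \cite{feng,gorla}.

Classical codes over $\Z_4$ are tied to codes over a field by the Gray map, an isometry from $\Z_4^N$ with the Lee
metric to a binary Hamming space \cite{hammons}. Similar isometries exist for finite chain rings \cite{greferath}.
This raises a basic question about the model of \cite{ks}. Is there a Gray map for submodules, that is, a map from
$L(\Z_4^N)$ to a subspace lattice which preserves distances, at least up to scaling and a bounded factor? If so,
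submodule codes would be subspace codes in disguise. Counting gives no hint. The lattice $L((\F_2[t]/(t^2))^N)$ lies
isometrically in $L(\F_2^{2N})$, and its numbers of submodules of each type agree with those for $\Z_4$ (see
\cite{macdonald}, chapter II). Hence all sphere sizes computed in \cite{ks} agree as well.

In this paper we prove that there is no such map, and that the failure is polynomial in $N$. Let $m\geq 2$, and let
$M$ be a module of finite length, over any ring, without an element of additive order $m$. Then every injective map
$L(\Z_m^N)\to L(M)$ has distortion at least
\[
  c_m\,\frac{N^{1/3}}{(\log N)^{2/3}}\qquad(N\geq 2),
\]
where $c_m>0$ depends only on $m$ (Theorem \ref{lower}). The map need not respect any algebraic structure, and the
length of $M$ is not restricted. For $m=4$ this covers the subspace, rank, sum-rank and Hamming metrics over all
fields at once. If $M$ has no element of order $p$ for some prime $p\mid m$, then the bound improves to
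$c_mN^{1/2}/\log N$. In the other direction, we map $L(\Z_{p^s}^N)$ to a subspace lattice over $\F_p$ with distortion
at most $7p^s\sqrt{sN}$ (Theorem \ref{upper}). We also determine the finite rings whose submodule lattices have Gray
maps of bounded distortion (Corollary \ref{rings}).

The closest earlier results are algebraic. Hutchinson and Cz\'edli \cite{hutchinson} showed that lattice identities
detect divisibility conditions on integers in the ring of scalars. This excludes embeddings which preserve joins and
meets. Dougherty, Freiling and Zeger \cite{dfz} gave rank inequalities which depend on the characteristic. Neither
result applies to a map of large distortion, since such a map need not preserve any join or meet, even
approximately. On the metric side, Eskenazis, Mendel and Naor \cite{emn} found obstructions to embeddings in all
spaces of nonpositive curvature. These cannot separate one modular lattice from another, because every modular
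lattice of finite length, with the metric $\sqrt d$, lies in such a space \cite{ccho,cornut}. We know of no earlier
unbounded lower bound for the distortion of $L(\Z_4^N)$ in subspace lattices.

Our method creates the missing algebraic structure. We replace the given map repeatedly by the join or the meet of
two of its restrictions, much as in Ar{\i}kan's polarization \cite{arikan}. The part of a distance which survives
this process behaves like a linear map, and a short computation with idempotent matrices shows that this part sees
the additive orders in $M$. The remaining part adds up like a random walk. For this last step we use the nonpositive
curvature of the space of filtrations, which is known and was recently applied to almost invariant subspaces
in~\cite{polishchuk}.

This paper does not determine the exact exponent, which for $L(\Z_4^N)$ lies between $1/3$ and $1/2$. It also makes
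no claim about the cardinalities of optimal codes.

We proceed as follows. Chapter \ref{preliminaries} collects the facts on lattices and filtrations. Chapter
\ref{frames} contains the computation with idempotents. In chapter \ref{inequality} we prove an inequality for
arbitrary maps on matrices, and in chapter \ref{bounds} we derive the bounds on the distortion.

\section{Preliminaries}\label{preliminaries}

For lattice theory we refer to \cite{birkhoff}. All probability spaces below are finite.

\subsection{Modular lattices and submodule lattices}

Let $L$ be a modular lattice of finite length with height function $h$. Then $h(u)+h(v)=h(u\vee v)+h(u\wedge v)$. As in
\cite{ks}, the \textit{erasure} from $u$ to $v$ is
\[
  \era(u,v):=h(u)-h(u\wedge v)=h(u\vee v)-h(v),
\]
and the metric is $d(u,v):=\era(u,v)+\era(v,u)$. The erasure is increasing in $u$, is decreasing in $v$, and satisfies
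the triangle inequality. For a module $M$ of finite length, $L(M)$ is its lattice of submodules, and $h$ is the
composition length. A function $\Phi$ on $L$ is \textit{supermodular} if
$\Phi(u\vee v)+\Phi(u\wedge v)\geq\Phi(u)+\Phi(v)$ for all $u,v$.

\begin{lemma}\label{basic}
For all $u,v,u',v'\in L$ we have
\begin{equation}\label{sorting}
  \era(u\vee v,u'\vee v')+\era(u\wedge v,u'\wedge v')\leq\era(u,u')+\era(v,v').
\end{equation}
Moreover, $z\mapsto h(u\wedge z)$ is supermodular.
\end{lemma}

\begin{proof}
We have $(u\vee v)\wedge(u'\vee v')\geq(u\wedge u')\vee(v\wedge v')$, and therefore
\[
  h((u\vee v)\wedge(u'\vee v'))+h(u\wedge v\wedge u'\wedge v')\geq h(u\wedge u')+h(v\wedge v').
\]
Subtracting this from $h(u\vee v)+h(u\wedge v)=h(u)+h(v)$ gives (\ref{sorting}). The case $u'=v'$ of the displayed
inequality is the second claim.
\end{proof}

Given a maximal chain $c_0<\dots<c_l$ in $L$, let $\jump(u)$ be the set of all $i$ with
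$u\wedge c_i\neq u\wedge c_{i-1}$. The number $\era(u\wedge c_i,c_{i-1})$ is $1$ for these $i$ and $0$ otherwise. So
$\jump(u)$ has $h(u)$ elements and increases with $u$. Comparing with $\jump(u\wedge v)$, we obtain
\begin{equation}\label{jumps}
  |\jump(u)\mathbin{\triangle}\jump(v)|\leq d(u,v).
\end{equation}

\begin{defn}
The \textit{distortion} of an injective map $\Gamma$ between metric spaces is the least $D$ for which there is a
$\rho>0$ with
\[
  \rho\, d(u,v)\leq d(\Gamma(u),\Gamma(v))\leq D\rho\, d(u,v)\quad\text{for all }u,v.
\]
\end{defn}

\begin{example}
Mapping the elements of $L(\Z_{p^s}^N)$ to distinct one-dimensional subspaces of a large vector space has distortion
$sN$. This is the trivial upper bound.
\end{example}

\subsection{Filtrations}

The material in this chapter is essentially known, see \cite{cornut} and \cite{ccho}. We include proofs in the form
that we need.

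A \textit{filtration} is an order-reversing map $F:[0,1]\to L$. It has finitely many values, and we ignore changes at
finitely many points. So a filtration is the same as a probability measure on $L$ whose support is a chain. Elements
of $L$ are regarded as constant filtrations. For finitely supported probability measures we put
$\langle\mu,\nu\rangle:=\sum_{u,v}\mu(u)\nu(v)h(u\wedge v)$. For filtrations $F,G$ and $0\leq a\leq1$ we define
\begin{align*}
  Q(F,G)&:=\langle F,F\rangle+\langle G,G\rangle-2\langle F,G\rangle,\\
  D_a(F,G)&:=\int_0^{1-a}\era(F(\theta+a),G(\theta))\,d\theta .
\end{align*}
Splitting the square $[0,1]^2$ along its diagonal gives
\begin{equation}\label{Qformula}
  Q(F,G)=2\int_0^1\bigl(D_a(F,G)+D_a(G,F)\bigr)\,da .
\end{equation}
In particular $Q\geq0$, and $Q(u,v)=d(u,v)$ for $u,v\in L$.

\begin{lemma}\label{quadrilateral}
For any four filtrations,
\[
  Q(F_1,F_3)+Q(F_2,F_4)\leq Q(F_1,F_2)+Q(F_2,F_3)+Q(F_3,F_4)+Q(F_4,F_1).
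\]
In particular $Q(F_1,F_3)\leq 2Q(F_1,F_2)+2Q(F_2,F_3)$.
\end{lemma}

\begin{proof}
Two finite chains in a modular lattice generate a finite distributive sublattice (\cite{birkhoff}, chapter III). Let
$\mathcal D$ be this sublattice for $F_1$ and $F_3$, and let $\mu$ be the average of the measures $F_1$ and $F_3$.
Consider the probability measures $H$ on $\mathcal D$ such that $\langle H,z\rangle\geq\langle\mu,z\rangle$ for all
$z\in L$, with equality for $z\in\mathcal D$. They form a compact set containing $\mu$. Choose one which maximizes
$\sum_uH(u)h(u)^2$.

Suppose that its support contains incomparable elements $u,v$. Move equal masses from $u,v$ to $u\wedge v,u\vee v$.
This preserves the conditions, by Lemma \ref{basic} and distributivity, and it increases the sum. Hence $H$ is a
filtration. Furthermore $\langle H,H\rangle=\langle\mu,H\rangle=\langle\mu,\mu\rangle$. Define $\mu'$ and $H'$ in the
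same way for $F_2$ and $F_4$. Then $\langle H,H'\rangle\geq\langle\mu,\mu'\rangle$, and so
\[
  0\leq Q(H,H')\leq\langle\mu,\mu\rangle+\langle\mu',\mu'\rangle-2\langle\mu,\mu'\rangle .
\]
Four times the last expression is the difference of the two sides in the claim. For the second statement take
$F_4=F_2$.
\end{proof}

Let $u$ be a random element of $L$. For $\theta\in[0,1]$ the function
\[
  \Phi_{u,\theta}(z):=\E\,h(u\wedge z)-\theta h(z)
\]
is supermodular and takes finitely many values. Its maximizers are closed under joins, so it has a greatest maximizer
$B_u(\theta)$. We call $B_u$ the \textit{barycentre} of $u$. It depends only on the law of $u$. The proof of the next
lemma combines the comparison principle of Topkis \cite{topkis} with an argument of Crandall and Tartar
\cite{crandall}.

\begin{lemma}\label{barycentre}
$B_u$ is a filtration. If $u,u'$ are random elements and $\mathcal E$ is an event of probability at least $1-a$, then
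\[
  D_a(B_u,B_{u'})\leq\E\bigl[1_{\mathcal E}\era(u,u')\bigr].
\]
In particular $Q(B_u,v)\leq2\,\E\,d(u,v)$ for every fixed $v\in L$.
\end{lemma}

\begin{proof}
Let $\Phi,\Phi'$ be supermodular with greatest maximizers $z,z'$, and let $\Phi'-\Phi$ be increasing. Then
\[
  \Phi'(z\vee z')-\Phi'(z')\geq\Phi(z\vee z')-\Phi(z')\geq\Phi(z)-\Phi(z\wedge z')\geq0,
\]
so $z\leq z'$. This shows that $B_u(\theta)$ decreases with $\theta$. It also shows that $u\leq v$ implies
$B_u(\theta)\leq B_v(\theta)$, because $h(v\wedge z)-h(u\wedge z)=\era(v\wedge z,u)$ increases with $z$.

The function $\theta\mapsto\max\Phi_{u,\theta}$ is piecewise linear with slope $-h(B_u(\theta))$. Its values at $0$ and
$1$ are $\E\,h(u)$ and $0$. Therefore
\begin{equation}\label{mass}
  \int_0^1h(B_u(\theta))\,d\theta=\E\,h(u).
\end{equation}

Let $u_0$ be equal to $u$ on $\mathcal E$ and to the zero of $L$ elsewhere, and put $u_1:=u_0\wedge u'$. The function
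\[
  \Phi_{u_0,\theta}(z)-\Phi_{u,\theta+a}(z)
  =(a-\Pr(\mathcal E^c))\,h(z)+\E\bigl[1_{\mathcal E^c}\era(z,u)\bigr]
\]
is increasing. Hence $B_u(\theta+a)\leq B_{u_0}(\theta)$. Also $B_{u_1}(\theta)$ lies below $B_{u_0}(\theta)$ and
below $B_{u'}(\theta)$. It follows that
\[
  \era(B_u(\theta+a),B_{u'}(\theta))\leq h(B_{u_0}(\theta))-h(B_{u_1}(\theta)).
\]
By (\ref{mass}) the integral of the right-hand side over $[0,1]$ is $\E[1_{\mathcal E}\era(u,u')]$. The last claim
follows from (\ref{Qformula}), since a constant element is its own barycentre.
\end{proof}

\section{Frames and additive orders}\label{frames}

In this chapter and the next, $m=p^s$ is a prime power with $s\geq1$. Furthermore $M$ is a module of finite length over
a ring $R$, and $M$ has no element of additive order $p^s$. The letter $C$ denotes positive constants which depend
only on $m$. Their value may change from line to line.

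A \textit{frame} is a triple $(e_1,e_2,e_3)$ of $3\times3$ matrices over $\Z_m$ of the form
$e_i=\gamma E_{ii}\gamma^{-1}$, where $\gamma\in\GL_3(\Z_m)$ and the $E_{ii}$ are the diagonal matrix units. The eight
partial sums of $e_1+e_2+e_3$ are the vertices of the \textit{cube} of the frame. Every such cube has the opposite
vertices $0$ and $1$, the zero matrix and the identity matrix.

We use the following $4m$ frames. For $j\in\Z_m$ and $\alpha,\beta\in\{0,1\}$ let $e_i:=\kappa_i\lambda_i$, where
\begin{align*}
  \lambda_1&=(1,\alpha+\beta j,\beta), & \lambda_2&=(0,1,0), & \lambda_3&=(0,j,1),\\
  \kappa_1&=(1,0,0)^{\top}, & \kappa_2&=(-\alpha,1,-j)^{\top}, & \kappa_3&=(-\beta,0,1)^{\top}.
\end{align*}
These are frames, because $\lambda_i\kappa_k$ is $1$ for $i=k$ and $0$ otherwise. Note that $e_2$ does not depend on
$\beta$ and that $e_3$ does not depend on $\alpha$. We write $e(j,k)$ for the matrix with first row $(1,j,k)$ and
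other rows zero. Thus $e_1=e(\alpha+\beta j,\beta)$. Finally we put
\[
  e:=e(0,1)\qquad\text{and}\qquad e^*:=e(p^{s-1},1).
\]

\begin{defn}
A \textit{configuration} $Z$ assigns to every vertex $z$ of these $4m$ cubes a chain
$Z^0_z\subseteq Z^1_z\subseteq\dots\subseteq Z^5_z$ of submodules of $M$. Let $(z,z')$ be a directed edge of one of
the cubes. Let $\Pi$ be the facet of this cube which contains $z$ but not $z'$, and let $\Pi'$ be the opposite facet.
For $0\leq i\leq4$ the \textit{defect} of the edge at level $i$ is the nonnegative number
\[
  \era(Z^i_z,Z^{i+1}_{z'})-\era\Bigl(\,\bigcap_{y\in\Pi}Z^i_y,\ \sum_{y\in\Pi'}Z^{i+1}_y\Bigr).
\]
By $\Delta(Z)$ we denote the sum of the defects over all cubes, directed edges and levels.
\end{defn}

\begin{theo}\label{chase}
Every configuration satisfies $\era(Z^0_e,Z^5_{e^*})\leq C\Delta(Z)$.
\end{theo}

Two lemmas prepare the proof. The first is the only place where the assumption on $M$ enters.

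\begin{lemma}\label{torsion}
Let $K$ be a submodule of $M$ and $\zeta\in M$. If $p^s\zeta\in K$, then $p^{s-1}\zeta\in K$.
\end{lemma}

\begin{proof}
Multiplication by $p^s$ and by $p^{s-1}$ are endomorphisms of $R\zeta$ with the same kernel. Their images are nested
and have the same length. So $p^{s-1}\zeta\in p^sR\zeta\subseteq K$.
\end{proof}

\begin{lemma}\label{rules}
Let $A_0\subseteq A$ and $B\subseteq B_1$ be submodules. Then both $\era(A,A_0+(A\cap B))$ and $\era(A\cap B_1,B)$ are
at most $\era(A,B)-\era(A_0,B_1)$.
\end{lemma}

\begin{proof}
The first number is $\era(A,B)-\era(A_0,B)$, and the second is $\era(A,B)-\era(A,B_1)$. Now use the monotonicity of
$\era$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{chase}]
Assume first that $\Delta(Z)=0$. By Lemma \ref{rules}, the following rules hold for every directed edge $(z,z')$ and
$0\leq i\leq 4$.
\begin{itemize}
  \item[(R1)] For $\xi\in Z^i_z$ there is an $\eta\in\bigcap_{y\in\Pi}Z^i_y$ with $\xi-\eta\in Z^i_z\cap Z^{i+1}_{z'}$.
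  \item[(R2)] If $\xi\in Z^i_z\cap Z^i_y$ for some $y\in\Pi'$, then $\xi\in Z^{i+1}_{z'}$.
\end{itemize}
Put $K:=Z^4_0\cap Z^4_1$. All congruences below are modulo $K$. Every vertex other than $0$ and $1$ is a neighbour of
$0$ or of $1$. So (R2) gives $K\subseteq Z^5_z$ for every vertex $z$.

Let $\xi\in Z^1_0$, and let $\varepsilon$ be a member of one of our frames. We call $\eta$ an
\textit{$\varepsilon$-component} of $\xi$ if
\[
  \eta\in Z^1_0\cap Z^1_{1-\varepsilon}\qquad\text{and}\qquad\xi-\eta\in Z^2_\varepsilon .
\]
The difference of two $\varepsilon$-components lies in $Z^1_0\cap Z^1_{1-\varepsilon}\cap Z^2_\varepsilon$. By (R2) for
the edge $(1-\varepsilon,1)$ it lies in $Z^3_1$, and hence in $K$. So components are unique modulo $K$.

For a frame $(e_1,e_2,e_3)$, apply (R1) to $\xi$ and the three edges $(0,e_i)$. We obtain $e_i$-components $\eta_i$
which lie in $Z^1_{e_k}$ for $k\neq i$. The remainder $\xi-\eta_1-\eta_2-\eta_3$ therefore lies in $Z^1_0$ and in all
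three modules $Z^2_{e_i}$. By (R2) for the edge $(e_1,e_1+e_2)$ with $y=e_2$, it lies in $Z^3_{e_1+e_2}$. By (R2) for
the edge $(e_1+e_2,1)$ with $y=e_3$, it lies in $Z^4_1$. So it lies in $K$.

Fix one $\varepsilon$-component $\xi(\varepsilon)$ for each $\varepsilon$. We have shown that
\[
  \xi(e_1)+\xi(e_2)+\xi(e_3)\equiv\xi
\]
for each of our frames. Fix $j$ and add the four congruences for $\alpha,\beta\in\{0,1\}$ with the signs
$(-1)^{\alpha+\beta}$. The terms with $e_2$ and $e_3$ cancel, and we obtain
\[
  \xi(e(j+1,1))-\xi(e(j,1))\equiv\zeta,\qquad\text{where }\zeta:=\xi(e(1,0))-\xi(e(0,0)).
\]
Summing over all $j\in\Z_m$ gives $p^s\zeta\equiv0$. By Lemma \ref{torsion} also $p^{s-1}\zeta\equiv0$. Summing over
$0\leq j<p^{s-1}$ now gives $\xi(e^*)\equiv\xi(e)$.

If $\xi\in Z^1_e$, then $0$ is an $e$-component. Hence $\xi(e^*)\in K$, and
$\xi\in Z^2_{e^*}+K\subseteq Z^5_{e^*}$. If $\xi\in Z^1_{1-e}$, then $\xi$ itself is an $e$-component. Hence
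$\xi\in\xi(e^*)+K\subseteq Z^5_{1-e^*}$. The map $z\mapsto1-z$ is a symmetry of every cube, so the last conclusion
applies also to the configuration $z\mapsto Z_{1-z}$. Altogether
\[
  Z^1_0\cap Z^1_e\subseteq Z^5_{e^*}\qquad\text{and}\qquad Z^1_1\cap Z^1_e\subseteq Z^5_{e^*}.
\]
By (R1) for the edge $(e,0)$ at level $0$, every element of $Z^0_e$ is a sum of elements of these two intersections.
Therefore $Z^0_e\subseteq Z^5_{e^*}$.

Now let $\Delta(Z)$ be arbitrary. The argument above starts with an element of $Z^0_e$ and follows a fixed list of at
most $C$ applications of (R1) and (R2). Each rule is applied to an integer combination of elements which are already
present. We run the argument on the $R$-module $\mathcal T$ of all tuples which consist of the initial element and the
elements chosen so far, subject to the memberships established so far. At the start $\mathcal T=Z^0_e$.

In each step we have a homomorphism $\lambda:\mathcal T\to M$ with image in a submodule $X$, and the rule requires the
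image to lie in a submodule $Y$. By Lemma \ref{rules} we have $\era(X,Y)\leq\Delta(Z)$. We replace $\mathcal T$ by
$\lambda^{-1}(Y)$, which has colength at most $\Delta(Z)$ in $\mathcal T$. In the case of (R1) we then adjoin all
admissible $\eta$ as a new coordinate. This gives a module which projects onto $\lambda^{-1}(Y)$. So in each step the
projection of $\mathcal T$ to the first coordinate loses at most $\Delta(Z)$ in length. At the end this projection
lies in $Z^0_e\cap Z^5_{e^*}$, and the claim follows.
\end{proof}

\section{An inequality for maps on matrices}\label{inequality}

Let $A:=\Z_m^n$. We regard $A^k$ as the set of $k\times n$ matrices, and we denote by $y^{[j]}$ the matrix obtained
from $y$ by setting all rows after the $j$-th to zero. Let $f:A^n\to L(M)$ be an arbitrary map. For independent and
uniformly distributed $g\in\GL_n(\Z_m)$ and $x,y\in A^n$ we define
\begin{align*}
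  \varphi(k)&:=\E\,d\bigl(f(gx),f(g(x+y^{[k]}))\bigr),\\
  \varphi^*(k)&:=\E\,d\bigl(f(gx),f(g(x+p^{s-1}y^{[k]}))\bigr).
\end{align*}
The triangle inequality gives $\varphi(k)\leq k\varphi(1)$, and this is the best that one can say about $\varphi$ in
general. For $\varphi^*$ much more is true.

\begin{theo}\label{main}
For all integers $k\geq1$ and $T\geq2$ with $k+2T\leq n$ we have
\[
  \varphi^*(k)\leq12\max_{j\leq2T}\varphi(j)+C\,\frac{k\log T}{\sqrt T}\,\varphi(1).
\]
\end{theo}

\subsection{Joins and meets along rows}

Let $r_1,r_1',r_2,r_2',\dots$ be uniform elements of $A$, independent of each other and of $g$. For every word $w$ of
length $j<n$ in the two letters $\wedge,\vee$ we define a random map $f_w:A^{n-j}\to L(M)$. For the empty word put
$f_\emptyset(x):=f(gx)$. For $w$ of length $j$ put
\begin{align*}
  f_{w\wedge}(x)&:=f_w(r_{j+1},x)\cap f_w(r'_{j+1},x),\\
  f_{w\vee}(x)&:=f_w(r_{j+1},x)+f_w(r'_{j+1},x).
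\end{align*}
We order words of equal length letter by letter, with $\wedge<\vee$. Then $w\leq w'$ implies
$f_w(x)\subseteq f_{w'}(x)$.

Since $g$ is uniform, the joint law of the maps $f_w$ with $w$ of length $j$ does not change when we substitute
$\gamma x$ for $x$, where $\gamma\in\GL_{n-j}(\Z_m)$. We refer to this as \textit{invariance}. In particular, we may
permute the rows of $x$.

From now on $x$ and $y$ are uniform in $A^{n-j}$, independent of each other and of everything else, and
\[
  x^*:=x+p^{s-1}y^{[1]}.
\]
For words $w,w'$ of length $j$ we define
\begin{align*}
  J(w,w')&:=\E\era\bigl(f_w(x),f_{w'}(x+y^{[1]})\bigr),\\
  \Delta(w,w')&:=J(w,w')-J(w{\wedge}{\wedge},\,w'{\vee}{\vee})\qquad(j\leq n-3).
\end{align*}
We have $J(\emptyset,\emptyset)=\varphi(1)/2$. Invariance and the monotonicity of $\era$ give $\Delta(w,w')\geq0$.
Invariance and (\ref{sorting}) give
\begin{equation}\label{supermartingale}
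  J(w\wedge,w'\wedge)+J(w\vee,w'\vee)\leq2J(w,w')\qquad(j\leq n-2).
\end{equation}

\begin{lemma}\label{sixwords}
Let $w^0\leq\dots\leq w^5$ be words of length $j\leq n-3$. Then
\[
  \E\era\bigl(f_{w^0}(x),f_{w^5}(x^*)\bigr)\leq C\sum_{i=0}^4\Delta(w^i,w^{i+1}).
\]
\end{lemma}

\begin{proof}
Pad the $3\times3$ matrices of chapter \ref{frames} with zeros, and consider the random configuration
$Z^i_z:=f_{w^i}(x+zy)$. Take a frame $e_i=\gamma E_{ii}\gamma^{-1}$, and extend $\gamma$ by an identity block. With
$\tilde x:=\gamma^{-1}x$ and $\tilde y:=\gamma^{-1}y$, the eight points $x+zy$ of its cube are
\[
  \gamma\Bigl(\tilde x+\sum_{i\in I}E_{ii}\tilde y\Bigr),\qquad I\subseteq\{1,2,3\}.
\]
By invariance we may omit the factor $\gamma$. Then each of the first three rows takes two values, and these six
values and the remaining rows are independent and uniform. So for every directed edge the defect at level $i$ has the
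expectation $\Delta(w^i,w^{i+1})$.

The matrix $x+ey$ is uniform and independent of $y$. The difference $(e^*-e)y$ has $p^{s-1}$ times the second row of
$y$ as its first row and is zero elsewhere. So $(x+ey,x+e^*y)$ has the same law as $(x,x^*)$. Now apply Theorem
\ref{chase} and take expectations.
\end{proof}

\subsection{Passing to barycentres}

Let $T\geq2$ and $2T<n$. For $0\leq t<T$ let $W$ be a uniform word of length $2t$. For $x\in A^{n-2t}$ we denote by
$F_t(x)$ the barycentre of $f_W(x)$, taken with respect to $W$ only. So $F_t$ is a random map which depends on $g$ and
on the rows $r_i,r_i'$.

\begin{lemma}\label{gap}
For $0<a\leq1$ we have
\[
  \frac1T\sum_{t=0}^{T-1}\E\,D_a(F_t(x),F_t(x^*))\leq\varphi(1)\min\Bigl\{1,\frac{C}{a\sqrt T}\Bigr\}.
\]
\end{lemma}

\begin{proof}
By Lemma \ref{barycentre}, each summand is at most $\E\era(f_W(x),f_W(x^*))$. Insert between $x$ and $x^*$ a matrix
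with a new uniform first row. This bounds the summand by $2\,\E J(W,W)$, which is at most $\varphi(1)$ by
(\ref{supermartingale}).

For the second bound put $\delta:=a/(50\sqrt T)$. We define a law $\pi$ on pairs of two-letter words. It gives the
probability $\delta$ to $({\wedge}{\wedge},{\vee}{\vee})$ and the probability $(1-\delta)/4$ to each of the four pairs
$(\omega,\omega)$. Let $\pi_t$ be the law of the concatenation of $t$ independent pairs. Write $J_t$ and $\Delta_t$
for the means of $J$ and $\Delta$ under $\pi_t$. Using (\ref{supermartingale}) twice, we get
\[
  J_{t+1}\leq(1-\delta)J_t+\delta(J_t-\Delta_t)=J_t-\delta\Delta_t .
\]
Since $J_T\geq0$, it follows that
\begin{equation}\label{telescope}
  \sum_{t=0}^{T-1}\Delta_t\leq\frac{\varphi(1)}{2\delta}.
\end{equation}

Next we define a law $\sigma$ on chains $\omega^0\leq\dots\leq\omega^5$ of two-letter words. For each
$i\in\{0,\dots,4\}$, with probability $\delta$ the words $\omega^0,\dots,\omega^i$ are ${\wedge}{\wedge}$ and the
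others are ${\vee}{\vee}$. With probability $1-5\delta$ all six words are equal to one uniform word. Let $\sigma_t$ be
the law of the concatenation $w^0\leq\dots\leq w^5$ of $t$ independent chains.

The law of $(\omega^i,\omega^{i+1})$ agrees with $\pi$ at $({\wedge}{\wedge},{\vee}{\vee})$. At the four other pairs it
differs from $\pi$ by $(3-i)\delta$, $(i-1)\delta$, $-\delta$ and $-\delta$. So its $\chi^2$-divergence from $\pi$ is
at most $60\delta^2$. The laws of $\omega^0$ and of $\omega^5$ have $\chi^2$-divergence $75\delta^2$ from the uniform
law. Relative entropy is additive over products and is at most the $\chi^2$-divergence. Hence, by Pinsker's
inequality, each of the following seven marginals of $\sigma_t$ has total variation distance at most $7\delta\sqrt T$
from its reference law:
\begin{itemize}
  \item the five laws of $(w^i,w^{i+1})$, with reference law $\pi_t$;
  \item the laws of $w^0$ and of $w^5$, with the uniform law as reference.
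\end{itemize}
For each of these marginals, multiply $\sigma_t$ by the minimum of $1$ and the ratio of the reference probability to
the marginal probability. The resulting measure $\sigma'_t$ has mass at least $1-49\delta\sqrt T\geq1-a$. Each of its
seven marginals is at most the corresponding reference law.

In particular, we can complete the $(w^0,w^5)$-marginal of $\sigma'_t$ to a coupling of two uniform words, by adding
the normalized product of the two missing measures. The part which comes from $\sigma'_t$ is an event $\mathcal E$ of
probability at least $1-a$. Lemmas \ref{barycentre} and \ref{sixwords} now give
\begin{align*}
  \E\,D_a(F_t(x),F_t(x^*))
  &\leq\sum_{w^0,\dots,w^5}\sigma'_t(w^0,\dots,w^5)\;\E\era\bigl(f_{w^0}(x),f_{w^5}(x^*)\bigr)\\
  &\leq C\sum_{w^0,\dots,w^5}\sigma'_t(w^0,\dots,w^5)\sum_{i=0}^4\Delta(w^i,w^{i+1})\ \leq\ 5C\Delta_t .
\end{align*}
In the last step we used $\Delta\geq0$. Together with (\ref{telescope}) this proves the claim.
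\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Put
\[
  q_t(k):=\E\,Q\bigl(F_t(x),F_t(x+p^{s-1}y^{[k]})\bigr).
\]
The pair $(x,x^*)$ has the same law as $(x^*,x)$. So (\ref{Qformula}) and Lemma \ref{gap} yield
\[
  \frac1T\sum_{t=0}^{T-1}q_t(1)\leq4\varphi(1)\int_0^1\min\Bigl\{1,\frac{C}{a\sqrt T}\Bigr\}\,da
  \leq C\,\frac{\log T}{\sqrt T}\,\varphi(1).
\]
Fix a $t<T$ for which $q_t(1)$ is at most this bound.

The next step is Enflo's argument \cite{enflo}. Let $b:=p^{s-1}y^{[l]}$ and $b':=p^{s-1}(y^{[l+1]}-y^{[l]})$ for some
$1\leq l<k$. Apply Lemma \ref{quadrilateral} to the values of $F_t$ at $x$, $x+b$, $x+b+b'$ and $x+b'$. Both diagonals
have the expectation $q_t(l+1)$, since $b'-b$ has the same law as $b'+b$. By invariance the sides have the
expectations $q_t(l)$ and $q_t(1)$. Hence $q_t(l+1)\leq q_t(l)+q_t(1)$, and so $q_t(k)\leq kq_t(1)$.

It remains to compare $F_t$ with $f$. Let $c\in A^{2t}$ be uniform and independent of everything else, and put
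$v(x):=f_\emptyset(c,x)$. By (\ref{sorting}), for all $u,u',v\in L(M)$ we have
\[
  d(u+u',v)+d(u\cap u',v)\leq d(u,v)+d(u',v).
\]
So by induction, the mean of $d(f_W(x),v(x))$ over $W$ is at most the mean of $d(f_\emptyset(c',x),v(x))$ over the
$2^{2t}$ matrices $c'$ whose $i$-th row is $r_i$ or $r_i'$. Each of these distances has the expectation $\varphi(2t)$.
By Lemma \ref{barycentre} we get $\E\,Q(F_t(x),v(x))\leq2\varphi(2t)$.

Finally, let $x':=x+p^{s-1}y^{[k]}$. By invariance $\varphi^*(k)=\E\,d(v(x),v(x'))$. Two applications of the second
inequality in Lemma \ref{quadrilateral} give
\[
  d(v(x),v(x'))\leq2Q(v(x),F_t(x))+4Q(F_t(x),F_t(x'))+4Q(F_t(x'),v(x')).
\]
Taking expectations, we obtain $\varphi^*(k)\leq12\varphi(2t)+4kq_t(1)$, and the theorem follows.
\end{proof}

\section{Bounds}\label{bounds}

\subsection{Lower bounds}

\begin{theo}\label{lower}
For every integer $m\geq2$ there is a constant $c_m>0$ with the following property. Let $N\geq2$, let $M$ be a module
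of finite length over any ring, and let $\Gamma:L(\Z_m^N)\to L(M)$ be an injective map with distortion $D$.
\begin{enumerate}
  \item[(a)] If $M$ has no element of additive order $m$, then $D\geq c_mN^{1/3}(\log N)^{-2/3}$.
  \item[(b)] If $M$ has no element of additive order $p$ for some prime $p\mid m$, then $D\geq c_mN^{1/2}/\log N$.
\end{enumerate}
\end{theo}

\begin{proof}
For every divisor $m'$ of $m$, the lattice $L(\Z_{m'}^N)$ is an interval of $L(\Z_m^N)$. In (a) there is a prime power
$p^s\mid m$ such that $M$ has no element of order $p^s$, since otherwise a sum of elements of coprime orders would
have order $m$. So we may assume that $m=p^s$ in (a) and that $m=p$ in (b). Since $D\geq1$, we may also assume that $N$
is large.

Let $n:=\lfloor N/2\rfloor$. For $x\in A^n$ put $U_x:=\{(v,vx)\mid v\in\Z_m^n\}\subseteq\Z_m^{2n}\subseteq\Z_m^N$. Then
$d(U_x,U_{x'})$ is twice the length of the row module of $x-x'$. Let $f(x):=\Gamma(U_x)$, and let $\rho$ be the scale
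in the definition of the distortion. A module with $j$ generators has length at most $sj$. The expected rank of a
uniform $k\times n$ matrix over $\F_p$ is at least $k/2$ for $k\leq n$. Therefore
\begin{equation}\label{twosided}
  \varphi(j)\leq2sD\rho j\qquad\text{and}\qquad\varphi^*(k)\geq\rho k .
\end{equation}

(a) Apply Theorem \ref{main} with $k=\lfloor n/2\rfloor$ and $T=\lfloor(n\log n)^{2/3}\rfloor$. With (\ref{twosided})
we get
\[
  k\leq CD\Bigl(T+\frac{k\log T}{\sqrt T}\Bigr)\leq CD\,(n\log n)^{2/3},
\]
which is the claim.

(b) Here $s=1$, so $\varphi^*=\varphi$. We show by induction that
\[
  \varphi(k)\leq B\varphi(1)\sqrt k\,\log(2k)\qquad\text{for }1\leq k\leq n/2,
\]
where $B:=\max\{100,96C\}$ and $C$ is the constant of Theorem \ref{main}. For $k<2304$ this follows from
$\varphi(k)\leq k\varphi(1)$. For $k\geq2304$ let $T:=\lfloor k/1152\rfloor$. Then $T\geq2$, $2T\leq k/24^2$ and
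$T\geq k/48^2$. By Theorem \ref{main} and the induction hypothesis,
\[
  \varphi(k)\leq\Bigl(\frac{12}{24}B+48C\Bigr)\varphi(1)\sqrt k\,\log(2k)\leq B\varphi(1)\sqrt k\,\log(2k).
\]
Now take $k=\lfloor n/2\rfloor$ and use (\ref{twosided}).
\end{proof}

\begin{remark}
The proof uses only the codewords $U_x$, which are free of rank $n$. So the bounds hold already for constant type
alphabets, namely for the submodules of $\Z_{p^s}^{2n}$ of type $(s^n)$ in (a) and for the $n$-dimensional subspaces of
$\F_p^{2n}$ in (b).
\end{remark}

\subsection{An upper bound}

The trivial bound $sN$ is not the truth. Let $G:=\Z_{p^s}^N$, and let $\F_p[G]$ be its group algebra, in which we write
the group multiplicatively. For a subgroup $H$, let $I_H$ be the ideal generated by all $g-1$ with $g\in H$. We have
$I_G^{Np^s}=0$, and we put
\[
  \Gamma(H):=\bigoplus_{j=1}^{Np^s}I_H^{\,j}\ \subseteq\ \F_p[G]^{Np^s}.
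\]
The summands generalize the Reed--Muller codes \cite{berman}. The square root in the next theorem has the same source
as in Smolensky's degree bound \cite{smolensky}: the degree of a random monomial fluctuates like a random walk.

\begin{theo}\label{upper}
For all $U,V\in L(\Z_{p^s}^N)$ we have
\[
  \tfrac17\sqrt{d(U,V)}\ \leq\ \frac{d(\Gamma(U),\Gamma(V))}{|G|}\ \leq\ p^s\,d(U,V).
\]
In particular, $\Gamma$ maps $L(\Z_{p^s}^N)$ to a subspace lattice over $\F_p$ with distortion at most $7p^s\sqrt{sN}$.
\end{theo}

Fix a composition series $G_0<G_1<\dots<G_l=G$. For any choice of elements $g_i\in G_i\setminus G_{i-1}$, the monomials
\[
  \mu_b:=\prod_{i=1}^l(g_i-1)^{b_i},\qquad b\in\{0,\dots,p-1\}^l,
\]
form a basis of $\F_p[G]$. Order the exponents $b$ lexicographically, with $b_1$ most significant. The spans of the
sets $\{\mu_{b'}\mid b'\geq b\}$, together with $0$, form a maximal chain of subspaces.

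This chain does not depend on the choice of the $g_i$. Indeed, $I_{G_1}^{b_1}/I_{G_1}^{b_1+1}$ is a free
$\F_p[G/G_1]$-module with the generator $(g_1-1)^{b_1}$. Another choice of $g_1$ changes this generator only by a
nonzero scalar. So both the basis property and the independence follow by induction on $l$.

For a subgroup $H$ we define weights with respect to the composition series. Let $\nu_i(H):=0$ if $i\notin\jump(H)$.
Otherwise let $\nu_i(H):=p^k$, where $k$ is maximal with $i\in\jump(p^kH)$. The following lemma is a form of Jennings'
theorem \cite{jennings}.

\begin{lemma}\label{jennings}
The jumps of $I_H^{\,j}$ in the above chain of subspaces are the exponents $b$ with $\sum_i\nu_i(H)b_i\geq j$.
\end{lemma}

\begin{proof}
If $\nu_i(H)=p^k$, then we choose $g_i$ in $p^kH$. In this case $g_i-1=(g-1)^{p^k}$ for some $g\in H$. So
$\mu_b\in I_H^{\,j}$ whenever $\sum_i\nu_i(H)b_i\geq j$. It remains to see that these monomials span $I_H^{\,j}$.

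Let $H$ have the type $(\lambda_1,\lambda_2,\dots)$. Then $\F_p[H]$ is the tensor product of the algebras
$\F_p[X]/(X^{p^{\lambda_r}})$, and $\F_p[G]$ is free over $\F_p[H]$. Hence
\begin{align*}
  \sum_{j\geq0}\dim(I_H^{\,j}/I_H^{\,j+1})X^j&=[G:H]\prod_r\bigl(1+X+\dots+X^{p^{\lambda_r}-1}\bigr)\\
  &=[G:H]\prod_r\prod_{k<\lambda_r}\bigl(1+X^{p^k}+\dots+X^{(p-1)p^k}\bigr).
\end{align*}
The number of indices $i$ with $\nu_i(H)=p^k$ is $h(p^kH)-h(p^{k+1}H)$, which is the number of $r$ with $\lambda_r>k$.
So the last product equals $\sum_bX^{\sum_i\nu_i(H)b_i}$, and the dimensions agree.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
For the upper estimate it suffices to treat the case that $U$ has index $p$ in $V$. Then $I_V=I_U+(g-1)$ for some
$g\in V$, and $(g-1)^{p^s}=0$. So $I_U^{\,j}\subseteq I_V^{\,j}\subseteq I_U^{\,j-p^s}$, where powers with nonpositive
exponent mean $\F_p[G]$. Summing the differences of the dimensions over $j$ gives at most $p^s|G|$.

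For the lower estimate choose the composition series through $U\cap V$, $U$ and $U+V$. Then $\jump(U)$ and $\jump(V)$
differ in exactly $d(U,V)$ indices. So the integers $c_i:=\nu_i(U)-\nu_i(V)$ are nonzero on a set $S$ with
$|S|\geq d(U,V)$. Let $b,b'$ be independent uniform exponents. By (\ref{jumps}) and Lemma \ref{jennings},
\[
  \frac{d(\Gamma(U),\Gamma(V))}{|G|}\geq\E\Bigl|\sum_ic_ib_i\Bigr|\geq\frac12\,\E\Bigl|\sum_ic_i(b_i-b_i')\Bigr| .
\]
The summands on the right are independent and symmetric. Let $X$ be the number of $i\in S$ with $b_i\neq b_i'$.
Khintchine's inequality with the constant $1/\sqrt3$ bounds the right-hand side from below by
\[
  \frac{\E\sqrt X}{2\sqrt3}\geq\frac{\E X}{2\sqrt{3|S|}}\geq\frac{\sqrt{|S|}}{4\sqrt3}\geq\frac17\sqrt{d(U,V)}
\]
for $U\neq V$. The bound on the distortion follows from $d(U,V)\leq sN$.
\end{proof}

\begin{example}
Let $D_N$ be the infimum of the distortions of all injective maps from $L(\Z_4^N)$ to subspace lattices of
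finite-dimensional vector spaces. Theorems \ref{lower} and \ref{upper} give, for $N\geq2$,
\[
  c_4\,N^{1/3}(\log N)^{-2/3}\leq D_N\leq28\sqrt{2N}.
\]
For $L((\F_2[t]/(t^2))^N)$, which has the same sphere sizes, the corresponding number is $1$.
\end{example}

\subsection{Finite rings}

We close by showing that the assumption in Theorem \ref{lower}(a) is the only obstruction for finite modules. In this
chapter, \textit{bounded} means bounded independently of $N$.

\begin{cor}\label{modules}
Let $m\geq2$, and let $M_0$ be a finite module over any ring. The lattices $L(\Z_m^N)$ embed with bounded distortion in
lattices of the form $L(M_0^k)$ if and only if $M_0$ has an element of additive order $m$. In this case one can take
$k=N$.
\end{cor}

\begin{proof}
If $M_0$ has no element of order $m$, then neither has $M_0^k$, because the exponent of a finite abelian group is the
order of one of its elements. So Theorem \ref{lower} applies.

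Otherwise let $M_1:=\{x\in M_0\mid mx=0\}$. For $U\in L(\Z_m^N)$, let $UM_1$ be the submodule of $M_0^N$ which is
additively generated by the vectors $(u_1x,\dots,u_Nx)$ with $u\in U$ and $x\in M_1$. Adding one generator to $U$
increases the length of $UM_1$ by at most $h(M_0)$. So $d(UM_1,VM_1)\leq h(M_0)\,d(U,V)$.

The abelian group $M_1$ has $\Z_m$ as a direct summand. Applying the projection to every coordinate maps $UM_1$ onto
$U$. Hence $(U+V)M_1/VM_1$ maps onto $(U+V)/V$ as a group. Its composition factors have at most $|M_0|$ elements. So
$\era(UM_1,VM_1)\geq\era(U,V)/\log_2|M_0|$, and the distortion is at most $h(M_0)\log_2|M_0|$.
\end{proof}

\begin{cor}\label{rings}
Let $R$ be a finite ring. If the characteristic of $R$ is a prime, then the lattices $L(R^N)$ embed in subspace
lattices with bounded distortion. Otherwise there is a constant $c_R>0$ such that, for $N\geq2$, every injective map
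from $L(R^N)$ to the subspace lattice of a finite-dimensional vector space has distortion at least
$c_RN^{1/3}(\log N)^{-2/3}$.
\end{cor}

\begin{proof}
Let $m$ be the characteristic. If $m=p$ is a prime, then submodules are $\F_p$-subspaces. Length and dimension differ
by a factor of at most $\log_p|R|$, so the inclusion has bounded distortion.

If $m$ is not a prime, then no vector space has an element of additive order $m$. By Corollary \ref{modules},
$L(\Z_m^N)$ embeds in $L(R^N)$ with bounded distortion. Compose this embedding with the given map and apply Theorem
\ref{lower}(a).
\end{proof}

\end{document}
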